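\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem,booktabs}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\M}{\mathcal M}
\newcommand{\T}{\mathbb T}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\DeclareMathOperator{\Ric}{Ric}
\DeclareMathOperator{\Scal}{Scal}
\DeclareMathOperator{\Exp}{Exp}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\mmse}{mmse}
\DeclareMathOperator{\diver}{div}

\title{\bf Intrinsic Noise in R\'enyi Differential Privacy: Heat Diffusion Is Optimal and Cannot Be Built from Gaussian Mechanisms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
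\maketitle

\begin{abstract}
We compare heat diffusion with all other privacy mechanisms on a Riemannian manifold. On every compact manifold of nonnegative Ricci curvature, in every dimension and at every level of concentrated privacy, its average error is within a factor $4$ of the optimum. Euclidean noise cannot reproduce this guarantee. On certain flat $m$-tori, any adaptive composition of Gaussian mechanisms, pure mechanisms and arbitrary mechanisms of small budget needs a privacy budget larger by a factor of order $\sqrt m$, whatever embeddings and post-processing it uses. Without adaptivity the sharp factor is of order $m$. We also determine the minimax error on every compact manifold to second order. It depends on scalar curvature, through the lowest eigenvalue of $-4\Delta+\frac23\Scal$, and is attained by diffusing along an approximate backward Ricci flow. As an application, we give a Fr\'echet mean problem that heat diffusion solves with $O(\sqrt m)$ records, while any single Gaussian or pure mechanism needs $\Omega(m)$.
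\end{abstract}

\section{Introduction}

Directions, rotations, subspaces, phases and shapes are points of Riemannian manifolds, and so are many statistics computed from them. When such a statistic depends on confidential records, it must be randomized before publication. Differential privacy (DP) on manifolds grew from the idea that this randomization should be intrinsic: one should do better than to embed the manifold in a linear space, add noise and map back \cite{RBS}. Several intrinsic mechanisms are now available \cite{RBS,J23,JCH,CJMH}. Much less is known about what the best mechanism can achieve.

\subsection{Motivation}

Chang, Jiang, Mostajeran and Hu \cite{CJMH} release the position at time $t$ of a Brownian or Langevin diffusion started at the statistic. From Wang's Harnack inequality \cite{Wang} they deduce R\'enyi differential privacy (RDP) \cite{Mir} under a lower Ricci bound. They also bound the error and compare the mechanism numerically with two competitors. Their work raises three questions.
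\begin{enumerate}[label=(\roman*)]
\item Could a different mechanism be much more accurate?
\item Is intrinsic noise needed, or could a well-chosen embedding, perhaps refined over many rounds, always do as well?
\item Does Ricci curvature govern the privacy problem itself, or only this solution of it?
\end{enumerate}

In Euclidean space, Gaussian noise is known to be nearly optimal among unbiased mechanisms \cite{NT} and, in high dimension, among additive ones \cite{WBP}. For pure privacy on metric spaces, accuracy is described by packing numbers \cite{BSV}. On the second question, the known evidence points in both directions. Some flat tori embed badly in Hilbert space \cite{KN}, but adaptive Gaussian queries are strong enough to nearly match the exponential mechanism for selection \cite{LM}. We know of no earlier dimension-free lower bound for general manifolds, and of no polynomial separation between an intrinsic mechanism and all adaptive compositions of Gaussian and pure mechanisms.

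\subsection{Our contribution}

Theorem~\ref{thm:opt} answers the first question. On any complete manifold with a reference probability measure, the distance traveled by the stationary diffusion bounds from below the error of every private mechanism. No curvature assumption is needed for this. When the Ricci curvature is nonnegative the diffusion is itself private, so it is optimal up to a factor $4$.

Theorem~\ref{thm:sep} answers the second. On a suitable flat $m$-torus, the budget needed to locate the input within distance $1/4$ has the following orders.
\begin{center}
\begin{tabular}{lc}
\toprule
Heat diffusion & $m$\\
Adaptive compositions of Gaussian, pure and small releases & at least $m^{3/2}$\\
Nonadaptive compositions of the same releases & $m^2$\\
\bottomrule
\end{tabular}
\end{center}
A small release is any mechanism whose budget is at most a fixed fraction of the one heat diffusion needs. So one release with budget $Cm$ succeeds, while $c\sqrt m$ adaptively chosen releases with budget $cm$ each must fail.

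Theorem~\ref{thm:scal} answers the third. The leading geometric correction to the minimax error involves scalar curvature. The mechanism of \cite{CJMH} attains it exactly on Einstein manifolds, and a Ricci flow mechanism attains it on all compact manifolds.

Theorem~\ref{thm:mean} carries the single-release separation over to the usual dataset model, where a mechanism may inspect every record.

\subsection{Organization}

Section~\ref{sec:pre} fixes notation and states the results we quote. Section~\ref{sec:main} contains the main theorems. Sections~\ref{sec:mean} and~\ref{sec:alg} treat Fr\'echet means, and Section~\ref{sec:disc} lists what remains open. The proofs of the theorems are in Appendix~\ref{app}.

\section{Preliminaries}\label{sec:pre}

\subsection{Background and Notations}

Let $(\M,g)$ be a complete connected Riemannian manifold of dimension $m$, without boundary, with distance $d$. Let $\omega=e^{-V}\mathrm{vol}$ be a probability measure with $V$ smooth and with finite second moment. We write $P_t$ for the Markov semigroup generated by $L=\Delta-\langle\nabla V,\nabla\rangle$, which is symmetric on $L^2(\omega)$, and we put $\Ric_V=\Ric+\nabla^2V$. If $\M$ is compact and $V$ is constant, $P_t$ is the Brownian motion (BM) mechanism. Otherwise it is the Langevin mechanism.

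The symbols $D_\alpha$, $\KL$ and $\chi^2$ denote the R\'enyi, Kullback--Leibler and chi-square divergences, and $I$ denotes mutual information. We use the Donsker--Varadhan inequality
\begin{equation}\label{eq:DV}
\textstyle\int f\,dP\le \KL(P\|P')+\log\int e^f dP'.
\end{equation}

\subsection{R\'enyi Differential Privacy and the Harnack Inequality}

A \emph{mechanism} is a Markov kernel $x\mapsto Q_x$ from $\M$ to a standard Borel space.

\begin{definition}
A mechanism has \emph{budget} $\rho$ if
\[
D_\alpha(Q_x\|Q_{x'})\le\alpha\rho\,d(x,x')^2\qquad\text{for all }\alpha>1\text{ and }x,x'\in\M .
\]
\end{definition}

Applied to a summary of sensitivity $\delta$, such a mechanism is $(\alpha,\alpha\rho\delta^2)$-RDP for every $\alpha$. This is $\rho\delta^2$-zero-concentrated DP (zCDP) \cite{BS}. Conversely, suppose that $D_\alpha\le\alpha\rho\delta^2$ holds for all $\alpha$, but only for pairs at distance at most $\delta$. Group privacy \cite{BS}, which multiplies the bound by $k^2$ over $k$ steps, then gives
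\begin{equation}\label{eq:weak}
\KL(Q_x\|Q_{x'})\le\rho\,(d(x,x')+\delta)^2\qquad\text{for all }x,x'.
\end{equation}
A mechanism with budget $\rho$ satisfies \eqref{eq:weak} with $\delta=0$. A pure mechanism, meaning one with $Q_x\le e^{\varepsilon d(x,x')}Q_{x'}$, has budget $\varepsilon^2/2$ \cite{BS}.

\begin{proposition}[\cite{Wang,CJMH}]\label{prop:harnack}
If $\Ric_V\ge-K$, then $P_t$ has budget $K/(2(1-e^{-2Kt}))$, read as $1/(4t)$ when $K=0$.
\end{proposition}

Let $t_\rho$ be the time at which this expression equals $\rho$. If $K\le0$, then $t_\rho\le1/(4\rho)$.

\subsection{Flat Tori with a Large Spectral Gap}

By the Conway--Thompson theorem \cite[Chapter~II, \S9]{MH}, each $\R^m$ contains a self-dual lattice whose shortest nonzero vector has length at least $c\sqrt m$. Rescale it to a lattice $\Gamma$ with shortest length $1$. The dual lattice then has shortest length at least $c^2m$. The covering radius of a lattice times the shortest length of its dual is at most $m$ \cite{Ban}. Hence the flat torus $\T_m=\R^m/\Gamma$, with uniform measure $\omega$ and first positive Laplace eigenvalue $\lambda$, satisfies
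\begin{equation}\label{eq:torus}
\lambda\ge am^2,\qquad \operatorname{diam}\T_m\le R_0,\qquad \omega(B(x,1/4))\le2^{-m},
\end{equation}
with absolute constants $a,R_0>0$. The last bound holds because open balls of radius $1/2$ embed. We also use the Gromov--Milman inequality \cite[Theorem~3.1]{Led}:
\begin{equation}\label{eq:GM}
\omega\{x:d(x,A)>u\}\le e^{-\sqrt\lambda\,u/3}\qquad\text{whenever }\omega(A)\ge\tfrac12 .
\end{equation}

\section{Main Results}\label{sec:main}

\subsection{Optimality of Heat Diffusion}

Let $X\sim\omega$ and $Y\sim Q_X$. Define
\[
\err(Q)=\big(\E\,d(X,Y)^2\big)^{1/2},\qquad
\mmse(F\mid Q)=\E\,\big|F(X)-\E[F(X)\mid Y]\big|^2 .
\]
In the first expression $Y$ takes values in $\M$. In the second the output space is arbitrary, and $F$ is any square-integrable map into a separable Hilbert space.

\begin{theorem}[Dimension-free optimality]\label{thm:opt}
Let $0<t\le1/(4\rho)$.
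\begin{enumerate}[label=(\roman*)]
\item Every $\M$-valued mechanism satisfying \eqref{eq:weak} obeys
\[
\err(P_t)\le4\err(Q)+\delta .
\]
\item Every mechanism with budget $\rho$ obeys $\mmse(F\mid P_t)\le1.3\,\mmse(F\mid Q)$ for all $F$.
\end{enumerate}
In particular, if $\Ric_V\ge0$, then $P_{t_\rho}$ has budget $\rho$, and its error is at most $4$ times that of any mechanism with budget $\rho$.
\end{theorem}

On a compact homogeneous manifold the BM mechanism has the same error at every input. If also $\Ric\ge0$, it is therefore \emph{minimax} up to a factor $4$. This covers spheres, projective spaces, Grassmannians, compact Lie groups with bi-invariant metrics, flat tori and their products. The theorem also covers the Langevin mechanism of \cite{CJMH} on Hadamard manifolds, with inputs weighted by its stationary law.

Part (i) rests on two observations. Privacy limits how fast the posterior of $X$ given $Y$ can lose relative entropy under the heat flow. A measure that loses little entropy cannot move far, an estimate that goes back to \cite{OV,GKO}. Part (ii) is an operator form of the van Trees inequality \cite{GL}. It says that one release serves all downstream statistics nearly as well as a release designed for any one of them.

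\subsection{Heat Diffusion Cannot Be Built from Gaussian Mechanisms}

We work on $\T_m$. Let $c_0>0$ be the absolute constant chosen in Lemma~\ref{lem:one}.

\begin{definition}
An \emph{elementary release} of cost $\rho$ is one of the following.
\begin{enumerate}
\item[(G)] The vector $F(x)$ plus independent standard Gaussian noise in each coordinate, where $F:\T_m\to\ell^2$ is measurable and $|F(x)-F(x')|\le\sqrt{2\rho}\,(d(x,x')+m^{-1/2})$.
\item[(P)] Any mechanism with $Q_x\le e^{\sqrt{2\rho}\,d(x,x')}Q_{x'}$ for all $x,x'$.
\item[(S)] Any mechanism with budget $\rho$, provided that $\rho\le c_0m$.
\end{enumerate}
A \emph{protocol} of cost $\rho$ makes $N$ elementary releases, for an arbitrary finite $N$, and outputs any randomized function $Y\in\T_m$ of the transcript. Each release and its cost may depend measurably on the earlier outputs. The costs must sum to at most $\rho$ on every transcript. The protocol is \emph{nonadaptive} if the releases are fixed in advance.
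\end{definition}

Costs are thus added by the usual zCDP composition rule. Type (G) includes every Lipschitz embedding. Because of the term $m^{-1/2}$, it also includes every Gaussian mechanism calibrated at a single sensitivity $\delta\le m^{-1/2}$. Type (P) includes Laplace mechanisms and exponential mechanisms with Lipschitz scores.

\begin{theorem}[Separation]\label{thm:sep}
There is an absolute constant $C$ such that the following hold for $X$ uniform on $\T_m$.
\begin{enumerate}[label=(\roman*)]
\item The BM mechanism with budget $\rho$ has $\PP(d(X,Y)\le\frac14)\ge1-8m/\rho$.
\item Every protocol of cost $\rho$ has
\[
\PP\big(d(X,Y)\le\tfrac14\big)\le C\Big(\frac{\rho}{m^{3/2}}+\frac1{\sqrt m}\Big).
\]
\item Every nonadaptive protocol of cost $\rho$ has $\PP(d(X,Y)\le\frac14)\le C\rho/m^2+1/m$. The order $m^2$ is sharp: one release of type \textup{(P)} achieves probability at least $1-4m/\sqrt{2\rho}$.
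\end{enumerate}
\end{theorem}

\begin{remark}
On $\T_m$ the BM mechanism adds a Gaussian vector modulo $\Gamma$. This is not a release of type (G), because the input has no Lipschitz lift to $\R^m$. Publishing a noisy lift would reveal which lift was used.
\end{remark}

For one Gaussian release, the lower bound in (iii) is essentially the Poincar\'e obstruction of Khot and Naor \cite{KN}. That obstruction says nothing about later rounds, where the posterior is no longer uniform and may embed much better. To prove (ii), we show that a release is much more informative than average only on a set of inputs of measure about $e^{-\sqrt m}$. A protocol cannot exploit such a set until it has gathered about $\sqrt m$ nats of evidence, and it must gather these at the slow initial rate.

\subsection{Scalar Curvature and the Ricci Flow Mechanism}

Now let $\M$ be any compact manifold, with no sign condition on its curvature. Put $\sigma^2=1/(2\rho)$, the variance of the Euclidean Gaussian mechanism with budget $\rho$. Let
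\[
\lambda_*=\min_{\int\psi^2d\mathrm{vol}=1}\int_\M\Big(4|\nabla\psi|^2+\tfrac23\Scal\psi^2\Big)d\mathrm{vol},
\]
and let $\psi$ be the smooth positive minimizer.

Define $h_\tau=g+2\tau\Ric-A\tau^2g$. For small $\tau\le1/A$ we have $\Ric(h_\tau)\ge\Ric(g)-C\tau g$, with $C$ independent of $A$. Fixing $A\ge C$ therefore gives
\begin{equation}\label{eq:flow}
\partial_\tau h_\tau\le2\Ric(h_\tau)\qquad\text{for all small }\tau\ge0.
\end{equation}

\begin{definition}
The \emph{Ricci flow mechanism} runs the diffusion $Z_\tau$ with generator $\Delta_{h_\tau}$ from $Z_0=x$ until time $t=\sigma^2/2$. It releases $Y=\Exp_{Z_t}\big(2\sigma^2\nabla\log\psi(Z_t)\big)$.
\end{definition}

\begin{theorem}[Second-order minimax error]\label{thm:scal}
As $\sigma\to0$,
\[
\inf_{Q\text{ with budget }\rho}\ \sup_{x\in\M}\ \int d(x,y)^2\,Q_x(dy)=m\sigma^2-\lambda_*\sigma^4+O(\sigma^5).
\]
The Ricci flow mechanism has budget exactly as required, namely $\rho$, and mean squared error $m\sigma^2-\lambda_*\sigma^4+O(\sigma^6)$ uniformly in $x$. The BM mechanism, calibrated by Proposition~\ref{prop:harnack} with the best Ricci bound, attains the optimal $\sigma^4$ term if and only if $\Ric=kg$ for a constant $k$.
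\end{theorem}

The BM mechanism calibrates all directions to the smallest Ricci eigenvalue. The evolving metric calibrates each direction separately, and the error sees only the trace. In dimension four, $-4\Delta+\frac23\Scal$ is a multiple of the conformal Laplacian. So the $\sigma^4$ correction is negative precisely when the conformal class of $g$ has positive Yamabe constant.

Diffusions in evolving metrics and their Harnack inequality are known \cite{ACT,KS}. Curvature terms occur in intrinsic Cram\'er--Rao bounds \cite{Smith}, and principal eigenvalues occur in second-order minimax estimation \cite{Levit,Bickel}. In those statistical results the observation model is given. Here we optimize over it.

\section{Application to Private Estimation of Fr\'echet Means}\label{sec:mean}

So far the mechanism has seen only the summary. Now let it see a whole dataset $D\in\T_m^n$. It is $\gamma$-zCDP if $D_\alpha\le\alpha\gamma$ for all $\alpha>1$ and all pairs of datasets differing in one record. Call it \emph{accurate} if, whenever $D$ lies in some ball of radius $1/100$, its output is within $1/10$ of the Fr\'echet mean with probability at least $2/3$. The ball is not public, and privacy is required on all datasets.

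\begin{theorem}\label{thm:mean}
There are absolute constants $c,C>0$ such that, for $m\ge3$ and $0<\gamma\le1$, the following hold.
\begin{enumerate}[label=(\roman*)]
\item Algorithm~1 below is accurate and $\gamma$-zCDP if $n\ge C\sqrt{(m+\log(1/\gamma))/\gamma}$. Every accurate $\gamma$-zCDP mechanism needs $n\ge c\sqrt{m/\gamma}$.
\item Let $F:\T_m^n\to\ell^2$ be any measurable map of sensitivity at most $\sqrt{2\gamma}$. If some post-processing of $F(D)$ plus standard Gaussian noise is accurate, then $n\ge cm/\sqrt\gamma$. The same bound holds for every accurate pure $\sqrt{2\gamma}$-DP mechanism.
\end{enumerate}
\end{theorem}

At a fixed privacy level, the best embed-and-project release therefore needs quadratically more records than the intrinsic one.

\section{Algorithmic Implementation}\label{sec:alg}

The weights below follow the filtering idea of FriendlyCore \cite{FC}.

\medskip\noindent\textbf{Algorithm 1} (private Fr\'echet mean on $\T_m$).
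\begin{enumerate}
\item Put $N_i=\#\{j:d(x_i,x_j)\le1/50\}$, $w_i=(4N_i/n-3)_+$ and $W=\sum_iw_i$.
\item Draw $\widehat W\sim N(W,25/\gamma)$.
\item If $W<n/2$ or $\widehat W<3n/4$, return a uniform point of $\T_m$.
\item Otherwise let $\mu$ minimize $\sum_iw_id(\cdot,x_i)^2$. Return a sample from $P_t(\mu,\cdot)$ with $t=1/(2000m)$, that is, $\mu+N(0,2tI_m)$ modulo $\Gamma$.
\end{enumerate}
Only the returned point is published.

\section{Discussions and Future Works}\label{sec:disc}

The results bear on the gradual release proposed in \cite{CJMH}. By the Markov property, revealing one diffusion path at a fixed decreasing sequence of times costs only the budget of the last time. When $\Ric_V\ge0$, Theorem~\ref{thm:opt} shows that every stage is within a factor $4$ of optimal. Theorem~\ref{thm:sep} shows that this performance cannot in general be obtained by composing small releases.

Several questions remain open. We do not know the best constant in Theorem~\ref{thm:opt}(i), or whether the bound extends to competitors that satisfy RDP at just one order and one sensitivity. For adaptive protocols we have placed the necessary cost between $m^{3/2}$ and $m^2$, but have not determined it. Finally, Theorem~\ref{thm:mean}(ii) concerns a single release, and we make no claim about adaptive queries to the whole dataset.

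\appendix
\section{Supplemental Material}\label{app}

\subsection{Proof of Theorem~\ref{thm:opt}}

(i) We may assume $\err(Q)<\infty$. Replacing $Y$ by a suitable finite-valued function of $Y$ preserves \eqref{eq:weak} and changes $\err(Q)$ by arbitrarily little. So assume that $Y$ takes finitely many values $y$, with probabilities $\nu_y>0$.

Let $X_s$ be the diffusion started at $X$, independent of $Y$ given $X$. Given $Y=y$, the point $X$ has the bounded density $u_0(x)=Q_x\{y\}/\nu_y$ with respect to $\omega$. By symmetry of the semigroup, $X_s$ has density $u_s=P_su_0$. Put
\[
H_y(s)=\int u_s\log u_s\,d\omega,\qquad J_y(s)=\int\frac{|\nabla u_s|^2}{u_s}\,d\omega .
\]
The entropy dissipation identity is $\int_0^tJ_y\,ds=H_y(0)-H_y(t)$. For the bounded $1$-Lipschitz function $\phi=d(\cdot,y)\wedge n$,
\[
\frac{d}{ds}\int\phi^2u_s\,d\omega=-2\int\phi\langle\nabla\phi,\nabla u_s\rangle d\omega
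\le2\Big(\int\phi^2u_s\,d\omega\Big)^{1/2}J_y(s)^{1/2}.
\]
Integrate this inequality, apply Cauchy--Schwarz in $s$, and let $n\to\infty$:
\[
\E[d(X_t,y)^2\mid Y=y]^{1/2}\le\E[d(X,y)^2\mid Y=y]^{1/2}+\sqrt{t\,(H_y(0)-H_y(t))}.
\]
Minkowski's inequality in $y$ gives $\|d(X_t,Y)\|_2\le\err(Q)+\sqrt{t\mathcal I}$, where
\[
\mathcal I=\sum_y\nu_y(H_y(0)-H_y(t))=I(X;Y)-I(X_t;Y)=I(X;Y\mid X_t).
\]
The last quantity is the minimum of $\E\KL(Q_X\|Q'_{X_t})$ over kernels $Q'$. Take $Q'=Q$ and write $R=\err(P_t)$, which is finite because $\omega$ has a second moment. Then \eqref{eq:weak} gives $\mathcal I\le\rho(R+\delta)^2$. By the triangle inequality,
\[
R\le\|d(X,Y)\|_2+\|d(Y,X_t)\|_2\le2\err(Q)+\sqrt{\rho t}\,(R+\delta).
\]
Since $\sqrt{\rho t}\le1/2$, part (i) follows.

\smallskip
(ii) By summing over coordinates we may take $F$ real. Put $\sigma^2=1/(2\rho)$. For a bounded function $f$ of the output, let $u(x)=\int f\,dQ_x$. By Cauchy--Schwarz,
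\[
|u(x')-u(x)|^2\le\chi^2(Q_{x'}\|Q_x)\Var_{Q_x}f\le(e^{2\rho d(x,x')^2}-1)\Var_{Q_x}f .
\]
Thus $u$ is Lipschitz and $\sigma^2|\nabla u(x)|^2\le\Var_{Q_x}f$ almost everywhere. If $\mu_F$ is the spectral measure of $F$ for $-\sigma^2L$, then
\[
\E(F(X)-f(Y))^2\ge\|F-u\|_2^2+\sigma^2\|\nabla u\|_2^2\ge\int\frac{s}{1+s}\,\mu_F(ds).
\]
The infimum of the left side over $f$ is $\mmse(F\mid Q)$. Since $2t\le\sigma^2$,
\[
\mmse(F\mid P_t)=\|F\|_2^2-\|P_tF\|_2^2\le\int(1-e^{-s})\,\mu_F(ds).
\]
Finally, $\sup_{s>0}(1-e^{-s})(1+s)/s=1.298\ldots$, attained at the positive root of $e^s=1+s+s^2$. \qed

\subsection{The Score of a Private Mechanism}

\begin{lemma}\label{lem:score}
Let $Q$ have budget $\rho$ and finitely many outputs, and put $q_y(x)=Q_x\{y\}$. Discard the outputs for which $q_y\equiv0$. Then each $q_y$ is positive and Lipschitz. For almost every $x$, the score $S=\nabla\log q_Y(x)$ satisfies
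\[
\E_xS=0,\qquad\E_x|S|^2\le2\rho m,\qquad\E_xe^{|S|^2/(8\rho)}\le2^{m/2}.
\]
\end{lemma}

\begin{proof}
Finiteness of the divergences gives positivity, and Pinsker's inequality gives the Lipschitz property. Let all $q_y$ be differentiable at $x$. For $v\in T_x\M$, take $x'=\Exp_x(-hv)$ and $\alpha=1+1/h$. The budget condition gives
\[
\sum_yq_y(x)\big(q_y(x)/q_y(x')\big)^{1/h}\le e^{(1+h)\rho|v|^2}.
\]
Letting $h\downarrow0$ yields $\E_xe^{\langle S,v\rangle}\le e^{\rho|v|^2}$. Expansion at $v=0$ proves the first two claims. Averaging over $v\sim N(0,I_m/(4\rho))$ proves the third.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sep}}

\begin{lemma}\label{lem:one}
There are absolute constants $c_0,C_1>0$ with the following property. For each elementary release $Q$ of cost $\rho\le\lambda/4$, there is a probability measure $\nu$ on its output space such that $\kappa(x)=\KL(Q_x\|\nu)$ is bounded and
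\[
\int\Big(\kappa-\frac{C_1\rho}{m}\Big)_+d\omega\le\frac{C_1\rho}{m}\,e^{-\sqrt m}.
\]
\end{lemma}

\begin{proof}
Assume $\rho>0$. We first find a set $A$ with $\omega(A)\ge1/2$ such that
\begin{equation}\label{eq:A}
\kappa(x)\le C\rho/m+2\rho\,d(x,A)^2\qquad\text{for all }x.
\end{equation}

\emph{Type \textup{(G)}.} Let $\bar F=\int F\,d\omega$, and let $\nu$ be the law of $\bar F$ plus noise. Then $\kappa=|F-\bar F|^2/2$. For stationary Brownian motion at time $s=1/\lambda$, the spectral gap gives
\[
2(1-e^{-1})\Var_\omega F\le\E|F(X)-F(X_s)|^2\le4\rho\,(2m/\lambda+1/m).
\]
So $\Var_\omega F\le C\rho/m$. Take $A=\{|F-\bar F|^2\le2\Var_\omega F\}$. Then $|F(x)-\bar F|\le\sqrt{2\rho}\,d(x,A)+C\sqrt{\rho/m}$, which gives \eqref{eq:A}.

\emph{Types \textup{(P)} and \textup{(S)}.} Both have budget $\rho$. Let $\nu=\int Q_x\,\omega(dx)$. We claim that
\begin{equation}\label{eq:chi}
\Xi:=\int\chi^2(Q_x\|\nu)\,\omega(dx)\le C\rho/m .
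\end{equation}
By monotone convergence along a generating sequence of finite partitions, it suffices to treat finitely many outputs. Put $\ell=q_Y(X)/\nu\{Y\}$, so that $\E\ell=1+\Xi$ under the joint law of $(X,Y)$. The Poincar\'e inequality, applied to each $q_y$, gives
\[
\lambda\,\Xi\le\sum_y\frac1{\nu\{y\}}\int|\nabla q_y|^2d\omega=\E[\ell\,|S|^2].
\]
For type (P) we have $|S|^2\le2\rho$. Hence $\Xi/(1+\Xi)\le2\rho/\lambda\le1/2$, and \eqref{eq:chi} follows.

For type (S), convexity in the second argument gives $D_3(Q_x\|\nu)\le3\rho R_0^2$, so $\E\ell^2\le e^{6\rho R_0^2}$. Tilt the joint law by $\ell/(1+\Xi)$. The relative entropy of this tilt is at most $\log\E\ell^2$. Applying \eqref{eq:DV} to $|S|^2/(8\rho)$ and using Lemma~\ref{lem:score}, we obtain
\[
\frac{\lambda\,\Xi}{1+\Xi}\le8\rho\,(m+6\rho R_0^2).
\]
Choose $c_0=\min\{1/(6R_0^2),a/32\}$. Then $\Xi/(1+\Xi)\le16\rho/(am)\le1/2$, which proves \eqref{eq:chi}.

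Return to the original output space and take $A=\{x':\chi^2(Q_{x'}\|\nu)\le2\Xi\}$. For $x'\in A$, inequality \eqref{eq:DV} gives
\[
\kappa(x)=\KL(Q_x\|Q_{x'})+\int\log\frac{dQ_{x'}}{d\nu}\,dQ_x
\le2\KL(Q_x\|Q_{x'})+\log(1+2\Xi).
\]
Minimizing over $x'\in A$ proves \eqref{eq:A}.

\emph{Conclusion.} Put $u=6\sqrt{m/\lambda}$, so that $u^2\le36/(am)$. By \eqref{eq:GM},
\[
\int(d(x,A)^2-u^2)_+\,\omega(dx)\le\int_u^\infty2se^{-\sqrt\lambda s/3}ds
=\frac{18}{\lambda}(2\sqrt m+1)e^{-2\sqrt m}\le\frac{36}{\lambda}e^{-\sqrt m}.
\]
Together with \eqref{eq:A}, this proves the lemma.
\end{proof}

\noindent\emph{Proof of \textup{(i)}.} At $t=1/(4\rho)$ we have $\E d(X,Y)^2\le2mt=m/(2\rho)$. Apply Markov's inequality.

\smallskip
The upper bounds on the probability in (ii) and (iii) are trivial for $\rho>\lambda/4$ once $C$ is large. Assume $\rho\le\lambda/4$ in proving them.

\smallskip\noindent\emph{Proof of \textup{(ii)}.} Let $Y_1,\dots,Y_N$ be the transcript. Given the history before round $j$, let $Q^j$ be the chosen release and $\rho_j$ its cost. Let $\nu_j$ and $\kappa_j$ be given by Lemma~\ref{lem:one}. The measure $\nu_j$ was defined explicitly, so it depends measurably on the history.

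Define a reference law $\PP_0$ by drawing each $Y_j$ from $\nu_j$ and drawing $X\sim\omega$ independently of the transcript. The true law of $(X,Y_1,\dots,Y_j)$ has density
\[
\ell_j=\prod_{i\le j}\frac{dQ^i_X}{d\nu_i}(Y_i),\qquad \ell_0=1,
\]
with respect to $\PP_0$. Let $\tau$ be the first $j$ with $\ell_j>e^{\sqrt m}$, or $N$ if there is none. The event $\{\tau\ge j\}$ is determined by $(X,Y_1,\dots,Y_{j-1})$. Therefore
\[
\E\log\ell_\tau=\sum_j\E\big[1_{\{\tau\ge j\}}\kappa_j(X)\big]
\le\frac{C_1\rho}{m}+\sum_j\E\big[1_{\{\tau\ge j\}}G_j(X)\big],
\]
where $G_j=(\kappa_j-C_1\rho_j/m)_+$. On $\{\tau\ge j\}$ we have $\ell_{j-1}\le e^{\sqrt m}$. Under $\PP_0$, the point $X$ is uniform given the history. Changing measure and applying the lemma gives
\[
\E\big[1_{\{\tau\ge j\}}G_j(X)\big]\le e^{\sqrt m}\,\E_0G_j(X)\le\frac{C_1}{m}\E_0\rho_j .
\]
The costs sum to at most $\rho$ on every transcript, so $\E\log\ell_\tau\le2C_1\rho/m$. The negative part satisfies $\E(\log\ell_\tau)_-=\E_0[\ell_\tau(\log\ell_\tau)_-]\le1$. Markov's inequality now gives
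\[
\PP(\ell_\tau>e^{\sqrt m})\le\frac{1+2C_1\rho/m}{\sqrt m}.
\]
Off this event, $\tau=N$ and $\ell_N\le e^{\sqrt m}$. Since $Y$ is independent of $X$ under $\PP_0$, \eqref{eq:torus} gives
\[
\PP\big(d(X,Y)\le\tfrac14,\ \ell_N\le e^{\sqrt m}\big)\le e^{\sqrt m}2^{-m}\le C/\sqrt m .
\]
Adding the last two bounds proves (ii).

\smallskip\noindent\emph{Proof of \textup{(iii)}.} For uniform $X$ and any $Y$, Fano's inequality and \eqref{eq:torus} give
\begin{equation}\label{eq:fano}
\PP\big(d(X,Y)\le\tfrac14\big)\le\frac{I(X;Y)+\log2}{m\log2}.
\end{equation}
For a nonadaptive protocol, $I(X;Y)\le\sum_j\int\kappa_j\,d\omega\le2C_1\rho/m$. This proves the bound. For sharpness, add to $x$ a vector $Z$ with density proportional to $e^{-\sqrt{2\rho}|z|}$ and reduce modulo $\Gamma$. Comparing closest lifts of two inputs shows that this is of type (P). Since $\E|Z|=m/\sqrt{2\rho}$, Markov's inequality finishes the proof. \qed

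\subsection{Proof of Theorem~\ref{thm:scal}}

Constants in this subsection depend only on $(\M,g)$ and the fixed $A$.

\smallskip\noindent\emph{Step 1: the lower bound.} Fix $r_0>0$ below the injectivity radius. Use normal coordinates $z$ centered at $y$, put $r=|z|$, and define
\[
w=z-\frac{\sigma^2}{3}\Ric_yz,\qquad\eta=\big(1-(r/r_0)^3\big)_+,\qquad v_y=\eta w .
\]
Extended by zero, $v_y$ is a Lipschitz vector field on $\M$. The volume density in these coordinates is $1-\frac16\Ric_y(z,z)+O(r^3)$. This expansion and the Gauss lemma give, for $r<r_0$,
\begin{align*}
\diver v_y&=m-\tfrac13\sigma^2\Scal(y)-\tfrac13\Ric_y(z,z)+O(r^3+\sigma^2r^2),\\
|v_y|^2&=\eta^2r^2-\tfrac23\sigma^2\Ric_y(z,z)+O(\sigma^2r^3+\sigma^4r^2).
\end{align*}
The Ricci terms cancel in $2\sigma^2\diver v_y-|v_y|^2$. Also $\Scal(y)=\Scal(x)+O(r)$ at the point $x$ with coordinates $z$, and $(1-\eta^2)r^2\ge r^5/r_0^3$. By Young's inequality, $r^5/r_0^3-C(\sigma^2r^3+\sigma^4r)\ge-C'\sigma^5$. Hence
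\begin{equation}\label{eq:pointwise}
d(x,y)^2+2\sigma^2\diver v_y(x)-|v_y(x)|^2\ge2m\sigma^2-\tfrac23\sigma^4\Scal(x)-C'\sigma^5 .
\end{equation}
For small $\sigma$ this also holds when $d(x,y)>r_0$, where $v_y$ vanishes.

Let $Q$ have budget $\rho$. By rounding its output to an arbitrarily fine net, we may assume that it has finitely many outputs. Give $X$ the density $\psi^2$ with respect to volume. Integration by parts and Lemma~\ref{lem:score} give
\begin{align*}
2\sigma^2\E\diver v_Y(X)&=-2\sigma^2\E\langle v_Y,S+2\nabla\log\psi\rangle\\
&\le\E|v_Y|^2+\sigma^4\E|S+2\nabla\log\psi|^2\\
&\le\E|v_Y|^2+m\sigma^2+4\sigma^4\int|\nabla\psi|^2d\mathrm{vol}.
\end{align*}
The cross term vanishes because $\E_xS=0$. Taking expectations in \eqref{eq:pointwise} gives $\E d(X,Y)^2\ge m\sigma^2-\lambda_*\sigma^4-C'\sigma^5$.

\smallskip\noindent\emph{Step 2: privacy of the Ricci flow mechanism.} We include the standard argument \cite{Wang,KS}. Write $Tf(x)=\E_xf(Z_t)$ and $g_s=h_{t-s}$, so that $g_t=g$. For smooth $f>0$, we have $Tf=u_t$, where $\partial_su=\Delta_{g_s}u$ and $u_0=f$. Bochner's formula and \eqref{eq:flow} give
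\[
(\partial_s-\Delta_{g_s})\frac{|\nabla u|^2}{u}=-2u|\nabla^2\log u|^2-\frac{(\partial_sg_s+2\Ric(g_s))(\nabla u,\nabla u)}{u}\le0 .
\]
Also $(\partial_s-\Delta_{g_s})(u\log u)=-|\nabla u|^2/u$. So $s|\nabla u|^2/u+u\log u$ is a subsolution, and the maximum principle gives
\[
t|\nabla\log Tf|^2\le\mathcal E(f):=\frac{T(f\log f)}{Tf}-\log Tf .
\]
Let $x_r$, $0\le r\le1$, be a minimizing geodesic from $x$ to $x'$, of length $d$. For $p>1$ put $\beta=1+(p-1)r$. Then
\[
\frac{d}{dr}\frac{\log Tf^\beta(x_r)}{\beta}\ge\frac{p-1}{\beta^2}\mathcal E(f^\beta)-\frac d\beta\sqrt{\frac{\mathcal E(f^\beta)}{t}}\ge-\frac{d^2}{4t(p-1)} .
\]
Integrating gives $(Tf(x))^p\le Tf^p(x')\,e^{\alpha d^2/(4t)}$ with $\alpha=p/(p-1)$. The kernel of $T$ is smooth and positive, so we may take $f=(dT_x/dT_{x'})^{\alpha-1}$. This yields $D_\alpha(T_x\|T_{x'})\le\alpha d^2/(4t)=\alpha\rho d^2$. The final exponential map is post-processing.

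\smallskip\noindent\emph{Step 3: its error.} For smooth $f$, two applications of Dynkin's formula give
\begin{equation}\label{eq:dynkin}
\E_xf(Z_t)=f(x)+t\Delta f(x)+\tfrac12t^2(\Delta^2f+\dot\Delta f)(x)+O(t^3\|f\|_{C^6}),
\end{equation}
where $\dot\Delta=\partial_\tau\Delta_{h_\tau}|_{\tau=0}$. At a critical point of $f$, we have $\dot\Delta f=-2\langle\Ric,\nabla^2f\rangle$.

Choose a smooth function on $\M\times\M$ that equals $d^2$ near the diagonal and is positive off it. Let $f$ be its restriction to $\{x\}\times\M$. Since $\Delta f=2m-\frac23\Ric_x(z,z)+O(|z|^3)$, at $x$ we have $\Delta^2f=-\frac43\Scal$ and $\dot\Delta f=-4\Scal$. Thus
\[
\E_xf(Z_t)=2mt-\tfrac83t^2\Scal(x)+O(t^3).
\]
Put $b=\nabla\log\psi$. Taylor's formula gives
\[
f(Y)=\big(f+4t\langle\nabla f,b\rangle+8t^2\nabla^2f(b,b)\big)(Z_t)+O(t^3).
\]
At $x$, the function $\langle\nabla f,b\rangle$ vanishes and has Laplacian $4\Delta\log\psi$, while $\nabla^2f=2g$. By \eqref{eq:dynkin}, the two added terms contribute $16t^2(\Delta\log\psi+|b|^2)=16t^2\Delta\psi/\psi$, up to $O(t^3)$.

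Finally, $|d(x,Y)^2-f(Y)|\le Cf(Z_t)^3$ for small $t$, and $\E_xf(Z_t)^3=O(t^3)$ by \eqref{eq:dynkin}. With $2t=\sigma^2$ we conclude that
\[
\E_xd(x,Y)^2=m\sigma^2-\sigma^4\frac{(-4\Delta+\frac23\Scal)\psi}{\psi}(x)+O(\sigma^6)=m\sigma^2-\lambda_*\sigma^4+O(\sigma^6).
\]

\smallskip\noindent\emph{Step 4: the BM mechanism.} Let $k$ be the smallest Ricci eigenvalue on $\M$. Then $2t_\rho=\sigma^2-k\sigma^4/2+O(\sigma^6)$. Formula \eqref{eq:dynkin} without $\dot\Delta$ gives the worst-case mean squared error
\[
m\sigma^2-\big(\tfrac12mk+\tfrac16\min\Scal\big)\sigma^4+O(\sigma^6).
\]
Now $\lambda_*\ge\frac23\min\Scal\ge\frac12mk+\frac16\min\Scal$. The first inequality is an equality exactly when $\Scal$ is constant, and the second exactly when $\min\Scal=mk$. Since $\Ric\ge kg$, both hold exactly when $\Ric=kg$. \qed

\subsection{Proof of Theorem~\ref{thm:mean}}

\emph{Privacy of Algorithm~1.} Let $D,D'$ differ in the last record, and use primes for quantities computed from $D'$. Then $\sum_{i<n}|w_i-w_i'|\le4$ and $|W-W'|\le5$.

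A point of positive weight in either dataset is within $1/50$ of more than $3n/4-1$ of the common records. Any two such points therefore share a neighbor and are within $1/25$ of each other. Balls of radius $1/4$ in $\T_m$ are Euclidean, so both weighted Fr\'echet means are weighted averages in one chart. There are three cases.

If $W,W'\ge n/2$, then
\[
W'(\mu'-\mu)=\sum_{i<n}(w_i'-w_i)(x_i-\mu)+w_n'(x_n'-\mu)-w_n(x_n-\mu)
\]
has norm at most $6/25$. Hence $d(\mu,\mu')\le1/n$. The output is a post-processing of $\widehat W$ and an independent sample from $P_t(\mu,\cdot)$. Their zCDP costs are $\gamma/2$ and $500m/n^2\le\gamma/2$.

If $W,W'<n/2$, both outputs are uniform.

If $W\ge n/2>W'$, the output laws are $(1-p)\omega+pP_t(\mu,\cdot)$ and $\omega$, where
\[
p=\PP(\widehat W\ge3n/4)\le e^{-\gamma(n/4-5)^2/50}.
\]
By the semigroup property and Cauchy--Schwarz, the density of $P_t(\mu,\cdot)$ with respect to $\omega$ is at most $\sup_x\exp D_2(P_{t/2}(x,\cdot)\|\omega)$. By Proposition~\ref{prop:harnack} and convexity, this is at most $e^{R_0^2/t}=e^{2000R_0^2m}$. When $n^2\gamma\ge C^2(m+\log(1/\gamma))$ with $C$ large, the log-likelihood ratio of the two outputs is therefore at most $\gamma$ in absolute value. This bounds the divergences in both directions.

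\smallskip\noindent\emph{Accuracy.} If $D$ lies in a ball of radius $1/100$, all weights equal $1$ and $\mu$ is the Fr\'echet mean. The test fails with probability at most $e^{-\gamma n^2/800}$. The diffusion moves farther than $1/10$ with probability at most $100\cdot2mt=1/10$. The sum is below $1/3$.

\smallskip\noindent\emph{Lower bounds.} Let $X$ be uniform and let $D$ be a random dataset in the closed ball of radius $1/100$ about $X$. An accurate output is within $1/4$ of $X$ with probability at least $2/3$. So \eqref{eq:fano} and $m\ge3$ give
\begin{equation}\label{eq:need}
I(X;Y)\ge\tfrac13m\log2 .
\end{equation}
For $D=(X,\dots,X)$, group privacy gives $I(X;Y)\le n^2\gamma$ under $\gamma$-zCDP and $I(X;Y)\le n\sqrt{2\gamma}$ under pure $\sqrt{2\gamma}$-DP. This proves two of the three lower bounds.

For the Gaussian mechanism we combine the spectral gap with a score argument of the kind used in \cite{CWZ}. Let $b=1/(100\sqrt m)$ and $x_i=X+\xi_i$. The coordinates of the $\xi_i$ are independent, with density $b^{-1}\cos^2(\pi u/(2b))$ on $[-b,b]$. The coordinate scores $s_1,\dots,s_m$ of $\xi_i$ are centered and orthogonal, each with variance $J=\pi^2/b^2$.

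The map $F$ is bounded, and $\bar F(x)=\E[F(D)\mid X=x]$ satisfies
\[
\partial_k\bar F(x)=-\sum_i\E[F(D)s_k(\xi_i)\mid X=x].
\]
Given $X=x$, the sensitivity bound shows that $\E[F(D)\mid X,\xi_i]$ has variance at most $\gamma$. Bessel's inequality gives $\sum_k|\E[F(D)s_k(\xi_i)\mid X=x]|^2\le J\gamma$ for each $i$. Hence $\sum_k|\partial_k\bar F|^2\le n^2J\gamma$, and the Poincar\'e inequality gives
\[
\Var\bar F(X)\le n^2J\gamma/\lambda\le Cn^2\gamma/m .
\]
The Efron--Stein inequality gives $\Var(F(D)\mid X)\le n\gamma$. Therefore
\[
I(X;Y)\le\tfrac12\Var F(D)\le Cn^2\gamma/m+n\gamma .
\]
By \eqref{eq:need}, either $n\ge cm/\sqrt\gamma$ or $n\ge cm/\gamma$. Since $\gamma\le1$, the second implies the first. \qed

\begin{thebibliography}{99}\small
\bibitem{ACT} M. Arnaudon, K. A. Coulibaly and A. Thalmaier. Brownian motion with respect to a metric depending on time: definition, existence and applications to Ricci flow. \emph{C. R. Math.} 346, 2008.
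\bibitem{Ban} W. Banaszczyk. New bounds in some transference theorems in the geometry of numbers. \emph{Math. Ann.} 296, 1993.
\bibitem{Bickel} P. J. Bickel. Minimax estimation of the mean of a normal distribution when the parameter space is restricted. \emph{Ann. Statist.} 9, 1981.
\bibitem{BSV} M. Boedihardjo, T. Strohmer and R. Vershynin. Metric geometry of the privacy-utility tradeoff. arXiv:2405.00329, 2024.
\bibitem{BS} M. Bun and T. Steinke. Concentrated differential privacy: simplifications, extensions, and lower bounds. \emph{TCC}, 2016.
\bibitem{CWZ} T. T. Cai, Y. Wang and L. Zhang. The cost of privacy: optimal rates of convergence for parameter estimation with differential privacy. \emph{Ann. Statist.} 49, 2021.
\bibitem{CJMH} X. Chang, Y. Jiang, C. Mostajeran and Q. Hu. Geometric R\'enyi differential privacy: Ricci curvature characterized by heat diffusion mechanisms. arXiv:2604.20761, 2026.
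\bibitem{GKO} N. Gigli, K. Kuwada and S. Ohta. Heat flow on Alexandrov spaces. \emph{Comm. Pure Appl. Math.} 66, 2013.
\bibitem{GL} R. D. Gill and B. Y. Levit. Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. \emph{Bernoulli} 1, 1995.
\bibitem{JCH} Y. Jiang, X. Chang and Q. Hu. Differentially private inference framework for Riemannian manifold data. arXiv:2605.14762, 2026.
\bibitem{J23} Y. Jiang, X. Chang, Y. Liu, L. Ding, L. Kong and B. Jiang. Gaussian differential privacy on Riemannian manifolds. arXiv:2311.10101, 2023.
\bibitem{KN} S. Khot and A. Naor. Nonembeddability theorems via Fourier analysis. \emph{Math. Ann.} 334, 2006.
\bibitem{KS} E. Kopfer and K.-T. Sturm. Functional inequalities for the heat flow on time-dependent metric measure spaces. \emph{J. London Math. Soc.} 104, 2021.
\bibitem{Led} M. Ledoux. \emph{The Concentration of Measure Phenomenon}. AMS, 2001.
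\bibitem{LM} E. Leeman and P. Manurangsi. Nearly-optimal private selection via Gaussian mechanism. Preprint, 2025.
\bibitem{Levit} B. Y. Levit. On asymptotic minimax estimates of the second order. \emph{Theory Probab. Appl.} 25, 1980.
\bibitem{MH} J. Milnor and D. Husemoller. \emph{Symmetric Bilinear Forms}. Springer, 1973.
\bibitem{Mir} I. Mironov. R\'enyi differential privacy. \emph{IEEE CSF}, 2017.
\bibitem{NT} A. Nikolov and H. Tang. General Gaussian noise mechanisms and their optimality for unbiased mean estimation. \emph{ITCS}, 2024.
\bibitem{OV} F. Otto and C. Villani. Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. \emph{J. Funct. Anal.} 173, 2000.
\bibitem{RBS} M. Reimherr, K. Bharath and C. Soto. Differential privacy over Riemannian manifolds. arXiv:2111.02516, 2021.
\bibitem{Smith} S. T. Smith. Covariance, subspace, and intrinsic Cram\'er--Rao bounds. \emph{IEEE Trans. Signal Process.} 53, 2005.
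\bibitem{FC} E. Tsfadia, E. Cohen, H. Kaplan, Y. Mansour and U. Stemmer. FriendlyCore: practical differentially private aggregation. \emph{ICML}, 2022.
\bibitem{Wang} F.-Y. Wang. Logarithmic Sobolev inequalities on noncompact Riemannian manifolds. \emph{Probab. Theory Related Fields} 109, 1997.
\bibitem{WBP} Y. Wei, A. Bienstock and A. Polychroniadou. Asymptotic optimality of the high-dimensional Gaussian mechanism and improved low-dimensional mechanisms for differential privacy. arXiv:2606.08681, 2026.
\end{thebibliography}
\end{document}
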